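# Limits of the linear programming formulation of Mader's problem under metric weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Keijsper, Pendavingh and Stougie showed that fractional path packing with odd-set constraints gives the exact maximum number of edge-disjoint $T$-paths. We study the same program when each path earns the distance between its ends. For terminals in $\mathbb R^m$ with the $\ell_p$-norm, $1\le p\le 2$, its worst-case integrality gap is $\Theta(\sqrt m)$. For metrics with all distances in $[1,\Delta]$, the worst-case gap is exactly $\Delta$. Both lower bounds survive the addition of all valid inequalities with nonnegative coefficients in the edge loads. Unless NP has zero-error quasi-polynomial-time algorithms, no polynomial-time algorithm improves the factor $\Delta$ by a constant.

Keywords: disjoint paths, path packing, integrality gap, metric weights

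## 1 Introduction

Consider a graph $G=(V,E)$, possibly with parallel edges, and a set $T\subseteq V$ of *terminals*. The other vertices are *inner*. A *$T$-path* joins two distinct terminals through inner vertices only, and a *packing* is a set of edge-disjoint $T$-paths. For $X\subseteq V$, let $\delta(X)$ be the set of edges leaving $X$, and let $d(X)=|\delta(X)|$.

Let $w$ be a metric on $T$, with zero distances allowed. The *weight* $w(P)$ of a path $P$ is the distance between its ends, and $\mu_w=\mu_w(G,T)$ is the maximum total weight of a packing. An upper bound on $\mu_w$ is

$$
\begin{aligned}
\lambda_w:=\max\ &\sum_P w(P)f_P\quad\text{s.t.}\\
&x_e=\sum_{P\ni e}f_P\le 1&&\forall e\in E\\
&x(\delta(X))\le d(X)-1&&\forall X\subseteq V\setminus T\text{ with }d(X)\text{ odd}\\
&f_P\ge0&&\forall\ T\text{-paths }P.
\end{aligned}
$$

We call $x$ the *load* of $f$. This is the path form of the program in [8]. Every feasible $f$ gives a feasible solution of that program, and its load is feasible for the variant of Schrijver and Sebő [13, page 1285]. The following was derived in [8] from Mader's min-max theorem [11].

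**Theorem 1.1 (Keijsper, Pendavingh and Stougie)** *If $w(s,t)=1$ for all distinct $s,t\in T$, then $\lambda_w=\mu_w$.*

Iwata and Yokoi [6] have since given a combinatorial algorithm for this case. Hirai and Pap [5] extended the polyhedral approach to tree metrics, proved NP-hardness for all other metrics, and obtained approximation algorithms for weights close to a tree metric. For weights that violate the triangle inequality, the grid of Garg, Vazirani and Yannakakis [4] separates fractional from integer packing by a factor of order $|T|$. For metrics, we know of no earlier result that excludes a constant integrality gap or a constant-factor approximation.

In this note we exclude both, the second under a complexity assumption. Our gap examples apply to a stronger program. Let $\kappa_w$ be the optimal value after adding every inequality $a^{\mathsf T}x\le b$ with $a\ge0$ that holds for the loads of all packings. Then
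$$\mu_w\le\kappa_w\le\lambda_w.$$
We call $w$ an *$\ell_p^m$-metric* if $w(s,t)=\|\pi(s)-\pi(t)\|_p$ for some map $\pi:T\to\mathbb R^m$.

**Theorem 1.2** *Let $m\ge2$ and $1\le p\le2$. For every graph and every $\ell_p^m$-metric $w$,*
$$\lambda_w\le\sqrt{3m}\,\mu_w.$$
*There is a graph of maximum degree three with $2(4m)^m$ terminals, and an $\ell_p^m$-metric $w$, such that*
$$\kappa_w\ge\frac{\sqrt m}{72}\,\mu_w>0.$$

**Corollary 1.3** *For Euclidean metrics on at most $k$ terminals, the suprema of $\lambda_w/\mu_w$ and $\kappa_w/\mu_w$ are $\Omega(\sqrt{\log k/\log\log k})$ and $O(\sqrt{\log k})$. For arbitrary metrics they are $O(\log k)$.*

Now suppose that $1\le w(s,t)\le\Delta$ for all distinct terminals. Theorem 1.1 gives $\lambda_w\le\Delta\mu_w$, and a packing of maximum cardinality has weight at least $\mu_w/\Delta$. Although these bounds ignore the weights, they are best possible. Let (H) be the assumption $\mathrm{NP}\not\subseteq\mathrm{ZPTIME}(2^{\operatorname{polylog}n})$.

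**Theorem 1.4** *Let $\Delta>1$ and $\varepsilon>0$.*

*(i) There is a graph of maximum degree three, and a metric with all distances between distinct terminals in $[1,\Delta]$, such that $\mu_w>0$ and $\kappa_w\ge(\Delta-\varepsilon)\mu_w$.*

*(ii) Under (H), no polynomial-time algorithm approximates $\mu_w$ within $\Delta-\varepsilon$ for all graphs and all such metrics.*

*(iii) Under (H), no polynomial-time algorithm approximates $\mu_w$ within $O((\log|T|)^{1/12})$ for all graphs and all metrics.*

In particular, replacing $w$ by a tree metric of distortion $\Delta$, as in [5], loses a factor that under (H) cannot be avoided, even if the tree is a star. The order of the gap for arbitrary metrics on $k$ terminals remains open.

The upper bounds above are routine uses of embeddings, and our contribution is the lower bounds. Section 2 reduces the construction of gap examples to a problem on noncrossing trails. Sections 3 and 4 prove Theorems 1.2 and 1.4.

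## 2 Noncrossing routes

A *frame* is a loopless graph $B$ with terminal set $T$, together with a partition $\mathcal L$ of its edges into $T$-paths, called *lines*. We require that every terminal has degree one and that no two terminals are adjacent.

A *route* is a trail between two terminals, so it may repeat vertices but not edges. Its weight is the distance between its ends. Two consecutive edges of a route form a *pass* through the vertex between them. A *system* is a set of edge-disjoint routes. Since $|T|=2|\mathcal L|$, a system contains at most $|\mathcal L|$ routes.

Suppose that the edges at each inner vertex are cyclically ordered. Two passes through a vertex *cross* if their four edges alternate in this order. A system is *noncrossing* if no two of its passes cross.

The next lemma makes crossings almost free for the linear program and impossible for packings. As in [4], the obstruction comes from plane graphs of maximum degree three. The circuit of length four is the familiar example of Okamura and Seymour [12], and the switching argument goes back to Kotzig [9].

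**Lemma 2.1** *Let $B$ be a frame with cyclic orders, and let $M\ge2$ be an integer. There is a graph $G$ of maximum degree three, with the same terminals, such that for every metric $w$,*
$$\kappa_w(G,T)\ge(1-1/M)\,w(\mathcal L)$$
*and*
$$\mu_w(G,T)\le\max\{w(\mathcal S)\mid\mathcal S\text{ a noncrossing system in }B\}.$$

**Proof.** Replace each inner vertex $v$ by a disc. Attach the edges at $v$ to distinct points of its boundary, called *ports*, in the given cyclic order. From each port grow a small binary tree with $M$ leaves into the disc, keeping the trees disjoint.

For each line through $v$, join the leaves of its two trees in pairs by $M$ disjoint simple curves, called *strands*. Draw them close to the chord between the two ports. We may assume that strands meet the trees only at their ends, and that strands of different lines meet in finitely many proper crossings, two at a time. Replace every crossing by a small circuit of length four, called a *square*, with one of the four incoming pieces of strand attached to each of its vertices. The resulting graph $G$ has maximum degree three, and its part in each disc is plane.

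The paths of a packing in $G$ are vertex-disjoint, by the degree conditions. Their edges in $B$ form a system of the same weight. Its passes through $v$ correspond to disjoint curves between ports in the disc of $v$, so they do not cross. This proves the second inequality.

For the first, choose one of the $M$ strands for each line and each inner vertex on it, uniformly and independently. For a line $\ell$, follow its edges, its chosen strands and the connecting tree paths. At each square, take one of the two paths to the opposite vertex with equal probability. This gives a random $T$-path $P_\ell$ with the same ends as $\ell$. Put
$$f_P=\sum_{\ell\in\mathcal L}\Pr(P_\ell=P),$$
and let $x$ be the load of $f$. Then $f$ has weight $w(\mathcal L)$, and $x_e=1/M$ on every edge of a square.

We turn the paths $P_\ell$ into a packing. Call a square *double* if both its strands were chosen. Let $J$ consist of all edges of the paths $P_\ell$ outside the double squares, together with a perfect matching of each double square. In $J$, terminals have degree one and all other vertices have degree zero or two. Thus $J$ is a disjoint union of $T$-paths and circuits. Choose the matchings so that there are as few circuits as possible.

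Suppose that $J$ contains a circuit $C$. The double squares cut each $P_\ell$ into pieces, and $C$ contains a piece of some $P_\ell$. It does not contain the end pieces of $P_\ell$, since these contain terminals. So there are two consecutive pieces of which exactly one lies in $C$. They end at opposite vertices of a double square. Hence one matching edge of that square lies in $C$, and the other lies in a different component of $J$. Switching to the other matching merges these two components and reduces the number of circuits, a contradiction.

So $J$ is always the edge set of a packing. An edge $e$ outside the squares can be used by only one of the paths $P_\ell$, and $\Pr(e\in J)=x_e$. For an edge of a square, the event that exactly one of its two strands is chosen gives
$$\Pr(e\in J)\ge 2\cdot\frac1M\Big(1-\frac1M\Big)\cdot\frac12=\Big(1-\frac1M\Big)x_e.$$
Therefore $(1-1/M)x$ is dominated by a convex combination of loads of packings. It satisfies every valid inequality with nonnegative coefficients, including the capacity and odd-set constraints. Thus $(1-1/M)f$ is feasible for the program defining $\kappa_w$. ∎

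## 3 Weights from a norm

We first prove the lower bound of Theorem 1.2. The lines will be straight segments in a discrete torus. We show that, for random cyclic orders, even the best noncrossing system moves much more slowly than the lines do.

Let $W=\mathbb Z_{2m}^m$. For $a\in\mathbb Z_{2m}$, represented in $\{0,\dots,2m-1\}$, put $\tau(a)=\min\{a,2m-a\}$. We apply $\tau$ to elements of $W$ coordinatewise. For all integers $j$,
$$|\tau(a+j)-\tau(a)|\le|j|,\qquad\tau(a\pm m)=m-\tau(a).\tag{1}$$

The frame $B$ has inner vertex set $W$. For every $a\in W$ and $\sigma\in\{-1,1\}^m$ it has a line
$$s,\ a,\ a+\sigma,\ \dots,\ a+m\sigma,\ t,$$
with its own edges and its own two terminals. A terminal adjacent to $v\in W$ is placed at the point $\tau(v)\in\mathbb R^m$. This defines $\pi$, and hence $w$.

There are $N=2^m|W|=(4m)^m$ lines. Each $v\in W$ is adjacent to $2^{m+1}$ terminals. For each sign vector $\sigma$, it is joined to $v+\sigma$ by $2m$ parallel edges, $m$ from lines with direction $\sigma$ and $m$ from lines with direction $-\sigma$.

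By (1), the ends of the line starting at $a$ differ by $|m-2\tau(a_i)|$ in coordinate $i$. The average of this quantity over $a_i$ is
$$\frac1m\sum_{j=0}^{m-1}|m-2j|=\frac{\lceil m^2/2\rceil}{m}\ge\frac m2.$$
Since $\|u\|_p\ge m^{1/p-1}\|u\|_1$, it follows that
$$w(\mathcal L)\ge\tfrac12\,m^{1/p+1}N.\tag{2}$$

For a route $R$ with ends $s,t$, write $\rho(R)=\|\pi(s)-\pi(t)\|_2$.

**Lemma 3.1** *The cyclic orders in $B$ can be chosen so that every noncrossing system $\mathcal S$ satisfies*
$$\sum_{R\in\mathcal S}\rho(R)\le35\,mN.$$

**Proof.** Choose the cyclic orders uniformly and independently. Put
$$h(R)=3^{-m}e^{\rho(R)/2},\qquad Z=\sum_{\mathcal S\text{ noncrossing}}\ \prod_{R\in\mathcal S}h(R).$$
We bound the expectation of $Z$.

There are $(2r)!/(2^rr!)$ perfect matchings on $2r$ cyclically ordered points. The number of noncrossing ones is the Catalan number $(2r)!/(r!(r+1)!)$. So $r$ given edge-disjoint passes through a vertex are noncrossing with probability
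$$\frac{2^r}{(r+1)!}\le e^{2D}D^{-r}.$$
This inequality holds for every $D>0$, because $(2D)^r/r!\le e^{2D}$. We take $D=8m2^m$.

Let $n(R)$ be the number of edges of $R$ with both ends in $W$, so that $R$ has $n(R)+1$ passes. Multiplying over all $v\in W$, we see that a fixed system $\mathcal S$ is noncrossing with probability at most
$$e^{2D|W|}\prod_{R\in\mathcal S}D^{-n(R)-1}.$$
Here $2D|W|=16mN$. Extending the sum from systems to arbitrary sets of routes gives
$$\mathbb EZ\le e^{16mN}\prod_R\big(1+h(R)D^{-n(R)-1}\big)\le\exp\Big(16mN+\sum_Rh(R)D^{-n(R)-1}\Big),\tag{3}$$
where $R$ ranges over all routes.

The last sum is controlled by a random walk. Let $\Theta$ be a maximal set of Euclidean unit vectors with pairwise distances greater than $1$. Comparing volumes gives $|\Theta|\le3^m$. By maximality, every $u\in\mathbb R^m$ has $\langle\theta,u\rangle\ge\|u\|_2/2$ for some $\theta\in\Theta$. If $S_n$ is a sum of $n$ independent uniform sign vectors, then
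$$\mathbb E\,e^{\|S_n\|_2/2}\le\sum_{\theta\in\Theta}\mathbb E\,e^{\langle\theta,S_n\rangle}=\sum_{\theta\in\Theta}\prod_{i=1}^m(\cosh\theta_i)^n\le3^me^{n/2}.\tag{4}$$

A route with $n(R)=n$ is determined by its first terminal, its steps $\sigma_1,\dots,\sigma_n$, one of $2m$ parallel edges for each step, and its last terminal. There are $2N$ choices for the first terminal and at most $2^{m+1}$ for the last. By (1), $\rho(R)\le\|\sigma_1+\dots+\sigma_n\|_2$. Hence (4) gives
$$\sum_{R:\,n(R)=n}h(R)\le2N\cdot2^{m+1}(2m2^m)^ne^{n/2},$$
and so
$$\sum_Rh(R)D^{-n(R)-1}\le\frac N{2m}\sum_{n\ge0}\Big(\frac{\sqrt e}4\Big)^n\le\frac Nm.$$

By (3), some choice of orders has $Z\le\exp(16mN+N/m)$. Every noncrossing system $\mathcal S$ contributes one term to $Z$, and $|\mathcal S|\le N$. Taking the logarithm of that term, and using $m\ge2$, we find
$$\frac12\sum_{R\in\mathcal S}\rho(R)\le mN\ln3+16mN+\frac Nm\le\frac{35}2\,mN.\qquad∎$$

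**Proof of Theorem 1.2.** Apply Lemma 2.1 to these orders, with $M=36$. Since $\|u\|_p\le m^{1/p-1/2}\|u\|_2$, Lemma 3.1 and (2) give
$$\mu_w\le35\,m^{1/p+1/2}N,\qquad\kappa_w\ge\frac{35}{72}\,m^{1/p+1}N.$$
As $\kappa_w>0$, some $T$-path has positive weight, so $\mu_w>0$. This proves the lower bound.

For the upper bound, take any graph, any metric $w$, and any $f\ge0$ with all loads at most one. Let $\varphi:T\to\mathbb R$ satisfy $|\varphi(s)-\varphi(t)|\le w(s,t)$ for all $s,t$. Writing $s_P,t_P$ for the ends of $P$, we claim that
$$\sum_Pf_P\,|\varphi(s_P)-\varphi(t_P)|\le\mu_w.\tag{5}$$

Fix an orientation of $G$. Over the flows $z\in[-1,1]^E$ that are conserved at all inner vertices, maximize the sum over $t\in T$ of $\varphi(t)$ times the net inflow at $t$. Sending $f_P$ along each $P$ towards the end with larger $\varphi$ shows that the maximum is at least the left side of (5). By total unimodularity, the maximum is attained by an integer flow. That flow decomposes into edge-disjoint directed circuits and $T$-paths. A circuit contributes nothing, and a path $P$ contributes at most $w(P)$. This proves (5).

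If $w$ is an $\ell_p^m$-metric, take $\varphi(t)=m^{1/p-1}\langle\sigma,\pi(t)\rangle$ for a uniform sign vector $\sigma$. Hölder's inequality shows that (5) applies. For $u=\pi(s)-\pi(t)$, Khintchine's inequality gives
$$\mathbb E|\varphi(s)-\varphi(t)|\ge m^{1/p-1}\frac{\|u\|_2}{\sqrt3}\ge\frac{\|u\|_p}{\sqrt{3m}}.$$
Averaging (5) yields $\lambda_w\le\sqrt{3m}\,\mu_w$. ∎

**Proof of Corollary 1.3.** For the lower bound, take $p=2$ and the largest $m$ with $2(4m)^m\le k$. Any $k$ points of a Euclidean space embed with distortion at most $2$ in dimension $O(\log k)$ [7], so Theorem 1.2 gives the first upper bound.

For an arbitrary metric, Bourgain's construction [3] (see also [10]) provides a random nonempty set $A\subseteq T$ such that $\varphi(t)=\min_{a\in A}w(t,a)$ satisfies
$$\mathbb E|\varphi(s)-\varphi(t)|\ge w(s,t)/O(\log k)\quad\text{for all }s,t\in T.$$
Averaging (5) gives the second upper bound. ∎

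## 4 Weights of bounded ratio

For Theorem 1.4 we choose the frame first and then fit a metric to it. The use of large girth to make unwanted paths long is borrowed from the hardness proofs in [2] and [1]. The additional point here is that the weights must satisfy the triangle inequality.

Call a pass *straight* if its two edges belong to the same line.

**Lemma 4.1** *Let $\Delta>1$, and let $q,K$ be positive integers. Put $L=\lceil\Delta\rceil$ and $g=LK+L+1$. There is a frame with $N$ lines, $1\le N\le(2q)^{g+2}$, and a metric $w$ on its terminals with the following properties.*

*(a) There are at most $2LN/q$ inner vertices, each on at most $q$ lines.*

*(b) All distances between distinct terminals lie in $[1,\Delta]$, and every line has weight $\Delta$.*

*(c) A system with $z$ straight passes in total has weight at most*
$$N+\Delta(L+1)N/K+\Delta z.$$

*For rational $\Delta$, the frame and the metric can be constructed with $(2q)^{O(g)}$ operations.*

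**Proof.** Start with $n=2L(2q)^{g+1}$ isolated inner vertices. Call an inner vertex *free* if it lies on fewer than $q$ lines. As long as there are $L$ free vertices at pairwise distance greater than $g$, add a line through them, with new edges and two new terminals. A new circuit contains an old path between two of the chosen vertices. So no circuit of length at most $g$ ever arises.

All degrees are at most $2q$, so a ball of radius $g$ has at most $(2q)^{g+1}$ vertices. When the process stops, fewer than $L$ such balls cover the free vertices. Hence at least $n/2$ inner vertices lie on exactly $q$ lines, and
$$qn/2\le LN\le qn.$$
This gives (a) and the bounds on $N$.

Call a route *cheap* if it has at most $K$ edges and no straight pass. Let $\Gamma$ be the graph on $T$ in which the two ends of every cheap route are adjacent. Define
$$w(s,t)=\min\{\Delta,\operatorname{dist}_\Gamma(s,t)\}.$$
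This is a metric with values in $[1,\Delta]$ on distinct terminals. It can be computed within the stated bound by listing all routes with at most $K$ edges.

Suppose that a line $\ell$ has weight less than $\Delta$. Then its ends are joined by a chain of at most $L$ cheap routes. The union of these routes with $\ell$ is connected and has at most $g$ edges, so it is a tree. The chain must therefore use all $L+1$ edges of $\ell$, and one of its routes uses two of them. A trail in a tree is a path, so this route contains the whole segment of $\ell$ between those two edges. It then has a straight pass, a contradiction. This proves (b).

A system has at most $N$ routes, and the cheap ones have weight $1$. The frame has $(L+1)N$ edges, so at most $(L+1)N/K$ routes of the system have more than $K$ edges. At most $z$ routes have a straight pass. This proves (c). ∎

For the hardness statements we use the main theorem of [1], with congestion one and exponent $1/4$. It is proved there by a randomized quasi-polynomial reduction, so it excludes quasi-polynomial algorithms as well as polynomial ones.

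**Theorem 4.2 (Andrews, Chuzhoy, Guruswami, Khanna, Talwar and Zhang)** *Let the input be an undirected graph $F$ with $\nu$ vertices and a set of $q$ pairs of vertices. Under (H), no quasi-polynomial-time algorithm distinguishes the case in which all pairs can be joined by edge-disjoint paths from the case in which at most $q/(\log\nu)^{1/4}$ of them can.*

**Proof of Theorem 1.4.** (i) Take the frame of Lemma 4.1. At an inner vertex on $r$ lines, let $e_i,e_i'$ be the two edges of the $i$th line, and use the cyclic order
$$e_1,\dots,e_r,e_1',\dots,e_r'.$$
Any two straight passes through this vertex cross. By (a), a noncrossing system has at most $2LN/q$ straight passes. The graph of Lemma 2.1 therefore satisfies
$$\kappa_w\ge\Big(1-\frac1M\Big)\Delta N,\qquad\mu_w\le\Big(1+\frac{\Delta(L+1)}K+\frac{2\Delta L}q\Big)N.$$
Taking $M$, $K$ and $q$ large proves (i).

(ii) By decreasing $\Delta$ and $\varepsilon$ slightly, we may assume that $\Delta$ is rational. Let $F$, with its $q$ pairs, be an input for Theorem 4.2, and put $\eta=(\log\nu)^{-1/4}$. Take the frame of Lemma 4.1 for this $q$. Replace each inner vertex $v$ by a copy of $F$. Assign distinct pairs of that copy to the lines through $v$, and attach the two edges of each line to the two vertices of its pair.

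If all pairs in $F$ can be joined, the lines extend to a packing, and $\mu_w\ge\Delta N$.

Suppose instead that at most $\eta q$ pairs can be joined. The frame edges of any packing form a system of the same weight. Its straight passes through $v$ give edge-disjoint paths for distinct pairs in the copy of $F$ at $v$. By (a), there are at most $\eta q\cdot2LN/q=2\eta LN$ straight passes in total. Now (c) gives
$$\mu_w\le\Big(1+\frac{\Delta(L+1)}K+2\Delta L\eta\Big)N.\tag{6}$$

For a sufficiently large constant $K$ and all large $\nu$, an approximation within $\Delta-\varepsilon$ distinguishes the two cases. Since $g$ is constant, the reduction takes polynomial time. This proves (ii).

(iii) Use the same reduction with
$$\Delta=L=\lfloor(\log\nu)^{1/8}\rfloor,\qquad K=L(L+1).$$
The first case gives $\mu_w\ge LN$, and in the second case (6) gives $\mu_w\le4N$. We have $g=O(L^3)$ and $\log(2q)=O(\log\nu)=O(L^8)$. So the reduction takes quasi-polynomial time, and $\log|T|=O(L^{11})$. A factor $O((\log|T|)^{1/12})$ is then $o(L)$, which distinguishes the two cases for large $\nu$. ∎

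In the gap examples of Theorems 1.2 and 1.4(i), terminals have degree one and all other vertices have degree at most three. Every packing in them is therefore vertex-disjoint, and the value $\mu_w$ is the same for the vertex-disjoint version of the problem.
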